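# One Budget for All Periods: A Large Sieve for Rank-1 Decomposition

Claude

*Autonomous unpublished manuscript*

## Abstract

How many different periods can fit the same time series? A period $P$ fits when the series, cut into columns of length $P$, is close to rank 1. Every cycle has a free level, so a good fit may identify nothing: an exponential fits every period, and so does a single spike.

Is there any other way to fit twice? Essentially not. Let $\tau$ be the share of energy captured with no period at all, by $D$ principal components of the sliding windows with a fraction $\eta$ of the windows exempted. Take a series of length $n$ and pairwise coprime periods between the window length and $\sqrt n$. If $\eta D\ge32$, their rank-1 energies satisfy
$$\sum_P\big(\rho_1(P)-\tau\big)_+\le 1-\tau .$$
The inequality is (a) **Deterministic**: it holds for every series, with no error term; (b) **Uniform**: the required $\eta D$ does not grow with the number of periods; (c) **Tight**: the right side is attained in the limit, and for ranks $r,s$ the required $\eta D$ has worst-case order $rs\gcd(P,Q)$.

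## 1 Introduction

If one period explains a series well, what does that rule out for the others? The forecaster FLAIR (Honda, 2026) reshapes a series at each candidate period, measures the distance to a Level × Shape product, and compares the residuals by BIC. Honda proves that a slowly varying amplitude gives a good fit at the true period, and observes that being off by one multiplies the hourly forecast error by six to eight. That paper gives no bound on how well a wrong period can fit. We prove one, for all unrelated periods at once.

**Observation: two kinds of series fit everywhere.** The series $y_t=z^t$ has rank 1 at every period, because its sliding windows span one dimension. A single spike also has rank 1 at every period, although its windows span the whole space. Here the reason is that few windows are nonzero. Any bound must allow for both mechanisms.

**Main result: the remaining energy is counted at most once.** Set aside what a small subspace and a few exempted windows can explain. The further gains of unrelated periods then add up to at most the energy that is left. With constant Levels, statements of this type are large sieve inequalities, and they follow from near-orthogonality of linear spaces. With free Levels the models are not linear spaces, and they overlap in every spike.

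**Contributions.** (i) A large sieve inequality for low-rank reshapes, with any number of periods (Section 2). (ii) A general theorem behind it, on piecewise low-rank fits over several partitions, which also yields a noisy Fine–Wilf theorem (Section 3). (iii) Examples matching the bound along the whole trade-off between components and exempted windows (Section 4).

## 2 Unrelated Periods Share One Unit of Energy

Let $y=(y_0,\dots,y_{n-1})$ be real and nonzero, and extend it by zero to $\mathbb Z$. Let $\mathbf M_P$ be the $P\times\lfloor n/P\rfloor$ matrix of its complete cycles. Define
$$\rho_r(P)=\frac{\sum_{i\le r}\sigma_i(\mathbf M_P)^2}{\|y\|^2},\qquad \mathrm{RSS}_r(P)=(1-\rho_r(P))\,\|y\|^2 .$$
An incomplete last cycle counts as unexplained. When $P$ divides $n$, $\rho_1(P)$ is Honda's uncentered rank-1 energy. A row-centered rank-1 fit is a fit of rank at most 2.

The period-free baseline is a trimmed version of singular spectrum analysis. Fix a window length $\ell$. Let $H$ have the $N=n+\ell-1$ columns
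$$w_t=(y_t,\dots,y_{t+\ell-1})^\top,\qquad -\ell<t<n,$$
so that $\|H\|_F^2=\ell\|y\|^2$. For positive integers $D$ and $m$, put
$$F_{D,m}(H)=\min_{\dim W\le D,\ |S|\le m}\ \sum_{t\notin S}\operatorname{dist}(w_t,W)^2,\qquad \tau=1-\frac{F_{D,m}(H)}{\|H\|_F^2}.$$
The minimum is over linear subspaces $W\subseteq\mathbb R^\ell$ and sets $S$ of exempted columns. Write $\eta=m/N$.

**Theorem 1 (Large sieve for low-rank reshapes).** *Let $\mathcal C$ be a finite set of periods, with a rank $r_P\ge1$ for each. Suppose that for all distinct $P,Q\in\mathcal C$,*
$$mD\ \ge\ 4\,r_Pr_Q\,(P+\ell-1)(Q+\ell-1)\left\lceil \frac{N}{\operatorname{lcm}(P,Q)}\right\rceil. \tag{1}$$
*Then*
$$\sum_{P\in\mathcal C}\big(\rho_{r_P}(P)-\tau\big)_+\ \le\ 1-\tau. \tag{2}$$

The proof is in Section 3.3. If $\mathcal C\subseteq[\ell,\sqrt n]$, the ceiling is at most twice its argument, so (1) follows from
$$\eta D\ \ge\ 32\,r_Pr_Q\gcd(P,Q). \tag{3}$$
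For two periods, (2) gives $F_{D,m}(H)/\ell\le\mathrm{RSS}_r(P)+\mathrm{RSS}_s(Q)$. Two good periodic fits force a good period-free fit, and the residuals simply add.

One need not solve the trimming problem to use the theorem. The definition gives
$$\tau\ \le\ \frac{\sum_{i\le D}\sigma_i(H)^2+\max_{|S|\le m}\sum_{t\in S}\|w_t\|^2}{\|H\|_F^2}, \tag{4}$$
and the proof shows that (2) also holds with any larger $\tau\le1$. One SVD and one sort therefore suffice.

When $\tau<1$, define
$$\operatorname{gain}(P)=\frac{\rho_{r_P}(P)-\tau}{1-\tau},$$
the fraction of the baseline's residual that period $P$ removes.

**Corollary 1 (One winner, or a short list).** *Assume $\tau<1$.*

*(a) Under (1), at most one candidate has gain above $1/2$. If one has gain at least $1-\varepsilon$, the positive gains of all the others total at most $\varepsilon$. In particular, if one candidate fits exactly, no other beats the baseline.*

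*(b) Take rank 1 and $\delta>0$, and consider all integers in $[\ell,\sqrt n]$. There is a list of at most $1/\delta$ of them such that every period with gain at least $\delta$ is listed, or shares a divisor larger than $\eta D/32$ with a listed period.*

*Proof.* For (a), divide (2) by $1-\tau$. For (b), take a maximal set of periods with gain at least $\delta$ and pairwise gcd at most $\eta D/32$. It satisfies (3), so it has at most $1/\delta$ members. ∎

**Scope.** The theorem concerns in-sample fit and makes no claim about forecast error. It is informative when $D$ is well below $\ell$ and $\eta$ well below 1, so it says little at $P=24$. For four years of minute data and the periods 1440 and 1441, condition (3) allows $\ell=1440$, $D=256$ and $m=\lceil N/8\rceil$.

## 3 Method: Flatten the Matrix, Then Bound the Overlaps

What does the proof use about periods? Only that each one sorts the windows into low-rank classes, and that classes of different periods have small intersections.

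Let $H$ now be any real matrix with columns $w_1,\dots,w_N$. Let $\mathcal A_1,\dots,\mathcal A_k$, with $k\ge2$, be partitions of the column indices. Classes of different partitions are regarded as distinct. Give each class $a$ an integer rank allowance $r_a\ge1$, and write $H_a$ for its submatrix. Define
$$\operatorname{Res}_i(H)=\sum_{a\in\mathcal A_i}\ \min_{\operatorname{rank}Z\le r_a}\|H_a-Z\|_F^2,\qquad R_i=\sum_{a\in\mathcal A_i}r_a,$$
$$\nu_{ij}=\max_{a\in\mathcal A_i,\ b\in\mathcal A_j}|a\cap b|,\qquad K=\max_{i\ne j}\ \nu_{ij}R_iR_j .$$

**Theorem 2 (Piecewise fits force a global fit).** *If $mD\ge4K$, then*
$$F_{D,m}(H)\le\frac1{k-1}\sum_{i=1}^k\operatorname{Res}_i(H).$$

The proof reduces to matrices that are *flat*, meaning that no direction and no column carries much energy.

### 3.1 Every Matrix Can Be Flattened

**Lemma 1.** *Suppose $F_{D,m}(H)>0$. There are $\gamma>0$ and $X=BH\Theta$, with $\Theta$ diagonal and $\|B\|_{\rm op},\|\Theta\|_{\rm op}\le1$, such that the columns $x_t$ of $X$ satisfy*
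$$XX^\top\preceq\frac\gamma D\,I,\qquad \|x_t\|^2\le\frac\gamma m,\qquad \|X\|_F^2\ge F_{D,m}(H)+\gamma .$$

*Proof sketch.* Cap the directions at $\gamma/D$ and the columns at $\gamma/m$, and lower $\gamma$. Stop when $D$ directions or $m$ columns have reached their cap. Those hold energy $\gamma$, while the untouched part holds at least $F_{D,m}(H)$. The two kinds of capping interact, so the stopping point comes from a connectedness argument. Appendix A gives the full proof.

### 3.2 On a Flat Matrix, Fits Barely Overlap

**Lemma 2.** *Let $\lambda,\mu>0$. If $XX^\top\preceq\lambda I$ and $\|x_t\|^2\le\mu$ for all $t$, then*
$$\|X\|_F^2\le\frac1{k-1}\sum_{i=1}^k\operatorname{Res}_i(X)+2\sqrt{K\lambda\mu}.$$

*Proof sketch.* Energy counted twice is bounded by the inner products between different fits of the same column. We take these in a metric that discounts the directions and columns where the fits pile up. The change of metric costs nothing in total, and it keeps the last term independent of $k$. Appendix B gives the full proof.

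### 3.3 The Surplus Pays for the Overlap

*Proof of Theorem 2.* We may assume $F_{D,m}(H)>0$. Take $X$ and $\gamma$ from Lemma 1. If $Z$ approximates $H_a$, then $BZ\Theta_a$ approximates $X_a$ with no larger rank or error, where $\Theta_a$ is the block of $\Theta$ indexed by $a$. Hence $\operatorname{Res}_i(X)\le\operatorname{Res}_i(H)$. Lemma 2 now gives
$$F_{D,m}(H)+\gamma\ \le\ \frac1{k-1}\sum_i\operatorname{Res}_i(H)+2\gamma\sqrt{\frac{K}{mD}} .$$
The last term is at most $\gamma$. ∎

*Proof of Theorem 1.* Discard the periods with $\rho_{r_P}(P)\le\tau$, and let $k$ remain. The claim is immediate if $k\le1$.

For each remaining $P$, partition the windows by $a=t\bmod P$. Let $\hat y$ be the series obtained by truncating $\mathbf M_P$ to rank $r_P$, with zeros outside the complete cycles. All cycles of $\hat y$ lie in one space of dimension at most $r_P$. A window starting at phase $a$ is a fixed linear image of $\lceil(a+\ell)/P\rceil$ consecutive cycles. So the windows of $\hat y$ in that class have rank at most
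$$r_a=r_P\left\lceil\frac{a+\ell}P\right\rceil,\qquad\text{and}\qquad\sum_{a=0}^{P-1}r_a=r_P(P+\ell-1).$$
Each sample lies in $\ell$ windows. The residual of this partition is therefore at most
$$\ell\|y-\hat y\|^2=(1-\rho_{r_P}(P))\,\|H\|_F^2.$$

A class modulo $P$ and a class modulo $Q$ share at most $\lceil N/\operatorname{lcm}(P,Q)\rceil$ indices. Thus (1) implies $mD\ge4K$, and Theorem 2 gives
$$(k-1)(1-\tau)\le\sum_P\big(1-\rho_{r_P}(P)\big).$$
This rearranges to (2). The same argument applies to any larger $\tau\le1$. ∎

A different choice of columns shows that when two periods fit, so does their greatest common divisor.

**Corollary 2 (Noisy Fine–Wilf theorem).** *Let $P$ and $Q$ divide $n$, let $g=\gcd(P,Q)$, and suppose $mD\ge4rs\,n/g$. After deleting at most $m$ of the $n/g$ columns of $\mathbf M_g$, the rest has a rank-$D$ approximation with squared error at most $\mathrm{RSS}_r(P)+\mathrm{RSS}_s(Q)$.*

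*Proof.* Partition the columns of $\mathbf M_g$ modulo $P/g$ and modulo $Q/g$. The class submatrices are the blocks of $g$ rows of $\mathbf M_P$ and of $\mathbf M_Q$. Give them allowances $r$ and $s$, respectively. Then
$$K=\frac{n}{\operatorname{lcm}(P,Q)}\cdot\frac{rP}g\cdot\frac{sQ}g=\frac{rs\,n}{g},$$
and Theorem 2 applies. ∎

## 4 Why the Bound Is Tight

Could a smaller baseline work, or a smaller right side in (2)? The next two examples rule out both. Full proofs are in Appendix C.

### 4.1 Below the Threshold, Two Periods Can Both Win

**Proposition 1.** *For every $\varepsilon\in(0,1/3)$ there is $c>0$ with the following property. For positive integers $g,p,\nu$, put*
$$P=\ell=gp,\qquad Q=g(p+1),\qquad n=\nu\operatorname{lcm}(P,Q)-P.$$
*Suppose positive integers $r,s,D,m$ satisfy $rs\le cp$, $D\le c\ell$, $m\le cn$ and*
$$mD\le c\,\nu rsP^2 .$$
*Then some $0/1$ series has $\rho_r(P)=1$, $\rho_s(Q)\ge1-\varepsilon$ and $\tau\le2\varepsilon$.*

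For these parameters, (1) holds once $mD\ge24\,\nu rsP^2$. The threshold thus has the correct order in both ranks, in the gcd and in the length, however the product $mD$ is split within the stated range.

*Proof sketch.* Put one pulse in each cycle and step its phase forward at regular intervals. Period $P$ sees $r$ pulse positions, and period $Q$ sees $s$ tight clusters of positions. The pulses are too narrow for $D$ components and too numerous for $m$ exemptions.

### 4.2 Every Division of the Budget Occurs

**Proposition 2.** *Let $k\ge2$, and let $\alpha_1,\dots,\alpha_k\ge0$ sum to 1. There is a sequence of series and parameters satisfying (3), with prime periods $P_1,\dots,P_k$ and all ranks 1, along which $\tau\to0$ and $\rho_1(P_i)\to\alpha_i$.*

*Proof sketch.* Add $k$ periodic spike trains with energies proportional to the $\alpha_i$.

## 5 Related Work

The closest inequality is the large sieve. Let $Z(p,a)$ be the sum of the $y_t$ with $t\equiv a \pmod p$, and let $Z$ be the sum of all $y_t$. Then
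$$\sum_{p\le L\text{ prime}}p\sum_{a=0}^{p-1}\big(Z(p,a)-Z/p\big)^2\le(n+L^2)\|y\|^2;$$
see Montgomery (1978). Rényi (1958) gave a probabilistic form for nearly independent partitions. These results compare class means with a global mean. Theorem 2 compares class subspaces with a global subspace, which is what free Levels require.

Kanjilal and Palit (1995) already detect periods from singular values of reshapes. Cai, Chen and Xiao (2022) select Kronecker block sizes by an information criterion, whose consistency depends on a gap between right and wrong sizes. Corollary 1 gives such a gap for periods directly from the data. Voet and De Novellis (2025) enumerate exact Kronecker factorizations of binary matrices, including incompatible ones. The theorem of Fine and Wilf (1965) and the quantitative Cobham theorem of Mol et al. (2018) also restrict sequences with two incompatible structures. These last three works require exact equalities, whereas Theorem 1 allows residuals of any size. We know of no earlier bound of the form (2) with free Levels.

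The baseline combines singular spectrum analysis (Broomhead and King, 1986) with trimmed principal components (Maronna, 2005). Lemma 1 is a capped version of the scaling to radial isotropic position due to Tyler (1987), Barthe (1998) and Forster (2002), which Hardt and Moitra (2013) use for robust subspace recovery. The convexity along geometric paths in Appendix A is known from Wiesel (2012). Scaling first and then bounding correlations is also the strategy of Dvir and Hu (2016) for exact subspace arrangements. The new steps here are the two-cap stopping argument and the change of metric in Lemma 2.

## 6 Conclusion

Rank-1 energy should be read against a period-free baseline. Above that baseline, unrelated periods share a single budget, and a period that removes more than half of the baseline's residual has no unrelated rival. We determine the necessary size of the baseline up to a constant factor. The best constant in place of 4 in Theorem 2 remains open.

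## Appendix A: Proof of Lemma 1

Write $F=F_{D,m}(H)>0$. Then $m<N$, and $D$ is less than the number of rows. Fix
$$0<\gamma_0<mF/N,\qquad \gamma_1>\max(D,m)\,\|H\|_F^2 .$$
For $\gamma\in[\gamma_0,\gamma_1]$ put $\lambda=\gamma/D$ and $\mu=\gamma/m$. Minimize
$$\Phi_\gamma(G,\theta)=\sum_t\theta_t\,w_t^\top Gw_t-\lambda\log\det G-\mu\sum_t\log\theta_t$$
over symmetric $G$ with $0\prec G\preceq I$ and over $\theta\in(0,1]^N$.

All three terms are nonnegative, and $\Phi_\gamma(I,\mathbf 1)=\|H\|_F^2$. On the corresponding sublevel sets, the $\theta_t$ and the eigenvalues of $G$ are bounded away from zero, uniformly in $\gamma$. So minimizers exist, and
$$\mathcal M=\{(\gamma,G,\theta):\ \gamma\in[\gamma_0,\gamma_1],\ (G,\theta)\text{ minimizes }\Phi_\gamma\}$$
is compact. To each point of $\mathcal M$ attach $X=G^{1/2}H\operatorname{diag}(\sqrt{\theta_t})$.

**Step 1: minimizers obey the caps.** Minimizing in $\theta_t$ alone gives $\theta_t=\min(1,\mu/w_t^\top Gw_t)$, read as 1 if $w_t=0$. Hence
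$$\|x_t\|^2\le\mu,\quad\text{with equality whenever }\theta_t<1. \tag{5}$$

Put $\Sigma=\sum_t\theta_tw_tw_t^\top$. The function $\operatorname{tr}(G\Sigma)-\lambda\log\det G$ is strictly convex in $G$. Let $G_*=\max(I,\Sigma/\lambda)^{-1}$, with the maximum taken eigenvalue by eigenvalue. The gradient at $G_*$ is $-(\lambda I-\Sigma)_+$. For feasible $G'$, its inner product with $G'-G_*$ is
$$\operatorname{tr}\big[(\lambda I-\Sigma)_+(I-G')\big]\ge0 .$$
Thus $G=G_*$, and $XX^\top=\min(\Sigma,\lambda I)$. In particular,
$$XX^\top\preceq\lambda I,\qquad \operatorname{range}(I-G)\subseteq\ker(\lambda I-XX^\top). \tag{6}$$

**Step 2: $\mathcal M$ is connected.** Let $(G,\theta)$ and $(G',\theta')$ minimize the same $\Phi_\gamma$. Write $G=T^\top T$ and $G'=T^\top\Lambda T$, with $\Lambda$ positive diagonal. For $v\in[0,1]$ set
$$G(v)=T^\top\Lambda^vT,\qquad\theta_t(v)=\theta_t^{1-v}(\theta_t')^{v}.$$
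Hölder's inequality gives $w^\top G(v)w\le(w^\top Gw)^{1-v}(w^\top G'w)^v$ for every $w$, so the path is feasible. By the weighted AM–GM inequality, the first term of $\Phi_\gamma$ lies below its chord. The logarithmic terms are affine in $v$. Therefore the whole path consists of minimizers.

Each fibre of $\mathcal M$ over $\gamma$ is thus nonempty and connected. If $\mathcal M$ split into two disjoint nonempty compact sets, each would be a union of fibres. Their projections would split $[\gamma_0,\gamma_1]$ in the same way, which is impossible.

**Step 3: a stopping point exists.** Define two subsets of $\mathcal M$:
$$\mathcal Z=\big\{\operatorname{rank}(I-G)\le D\ \text{ and }\ \#\{t:\theta_t<1\}\le m\big\},$$
$$\mathcal O=\big\{\dim\ker(\lambda I-XX^\top)<D\ \text{ and }\ \#\{t:\|x_t\|^2=\mu\}<m\big\}.$$
The set $\mathcal Z$ is closed and $\mathcal O$ is relatively open. By (5) and (6), $\mathcal O\subseteq\mathcal Z$.

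At a point of $\mathcal Z$, take any $W\supseteq\operatorname{range}(I-G)$ with $\dim W\le D$, and any $S\supseteq\{t:\theta_t<1\}$ with $|S|\le m$. For $t\notin S$ we have $x_t-w_t=(G^{1/2}-I)w_t\in W$. Consequently
$$F\le\sum_{t\notin S}\operatorname{dist}(x_t,W)^2. \tag{7}$$
This gives $F\le N\mu$, so the fibre over $\gamma_0$ misses $\mathcal Z$. The fibre over $\gamma_1$ lies in $\mathcal O$, because both caps there exceed $\|H\|_F^2$. If $\mathcal O$ equalled $\mathcal Z$, it would be a nonempty proper subset of $\mathcal M$ that is both open and closed. By Step 2, there is therefore a point in $\mathcal Z\setminus\mathcal O$.

**Step 4: the surplus is $\gamma$.** At that point, one of two cases holds.

- If $\dim\ker(\lambda I-XX^\top)\ge D$, then (6) lets us choose $W$ inside this kernel, with dimension exactly $D$. The right side of (7) is at most $\|X\|_F^2-D\lambda$.
- If at least $m$ columns have squared norm $\mu$, then (5) lets us choose $S$ to consist of exactly $m$ of them. The right side of (7) is at most $\|X\|_F^2-m\mu$.

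In both cases $F\le\|X\|_F^2-\gamma$. ∎

## Appendix B: Proof of Lemma 2

For each class $a$, let $\Pi_a$ be the orthogonal projection onto a best-fitting subspace for $X_a$ of dimension at most $r_a$. Let $a_i(t)$ be the class of $t$ in $\mathcal A_i$. Put
$$u_{it}=\Pi_{a_i(t)}x_t,\qquad E_t=\sum_i\|u_{it}\|^2,$$
$$C_a=\sum_{t\in a}u_{it}u_{it}^\top\quad(a\in\mathcal A_i),\qquad C=\sum_i\sum_{a\in\mathcal A_i}C_a .$$
Since $\sum_i\operatorname{Res}_i(X)=k\|X\|_F^2-\sum_tE_t$, it suffices to show
$$\Delta:=\sum_tE_t-\|X\|_F^2\le2(k-1)\sqrt{K\lambda\mu}. \tag{8}$$

**Step 1: change the metric.** Define
$$A=\max(I,C/\lambda),\qquad \beta_t=\max(1,E_t/\mu),\qquad A_t=\tfrac12(A+\beta_tI),$$
with the matrix maximum again taken eigenvalue by eigenvalue. The vector $z_t=\sum_iu_{it}$ satisfies $\langle x_t,z_t\rangle=E_t$, so
$$2E_t\le x_t^\top A_tx_t+z_t^\top A_t^{-1}z_t.$$
Subtracting $E_t+\|x_t\|^2$ gives
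$$E_t-\|x_t\|^2\le x_t^\top(A_t-I)x_t-\sum_iu_{it}^\top(I-A_t^{-1})u_{it}+2\sum_{i<j}u_{it}^\top A_t^{-1}u_{jt}. \tag{9}$$

Sum over $t$. By the hypotheses on $X$, the first term contributes at most
$$\frac\lambda2\operatorname{tr}(A-I)+\frac\mu2\sum_t(\beta_t-1). \tag{10}$$
Convexity of the reciprocal gives $A_t^{-1}\preceq\frac12(A^{-1}+\beta_t^{-1}I)$. So the subtracted term contributes at least
$$\frac12\operatorname{tr}\big[C(I-A^{-1})\big]+\frac12\sum_tE_t(1-\beta_t^{-1}).$$
This equals (10), because $C(I-A^{-1})=\lambda(A-I)$ and $E_t(1-\beta_t^{-1})=\mu(\beta_t-1)$. Only the cross terms of (9) remain:
$$\Delta\le2\sum_t\sum_{i<j}u_{it}^\top A_t^{-1}u_{jt}. \tag{11}$$

**Step 2: whiten each class.** For $t\in a\in\mathcal A_i$, write $u_{it}=C_a^{1/2}\xi_{it}$, where $\xi_{it}=(C_a^+)^{1/2}u_{it}$ and $C_a^+$ is the pseudoinverse. Then $\sum_{t\in a}\|\xi_{it}\|^2=\operatorname{rank}C_a\le r_a$, so
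$$\sum_{i<k}R_i^{-1}\sum_t\|\xi_{it}\|^2\le k-1.$$
Cauchy–Schwarz in (11) gives $\Delta\le2\sqrt{(k-1)J}$, where
$$J=\sum_t\sum_{i<k}R_i\,\Big\|\sum_{j>i}C_{a_i(t)}^{1/2}A_t^{-1}u_{jt}\Big\|^2.$$
Since $u_{jt}=\Pi_{a_j(t)}u_{jt}$, a second use of Cauchy–Schwarz gives
$$J\le\sum_t E_t\sum_{i<j}R_i\,\big\|C_{a_i(t)}^{1/2}A_t^{-1}\Pi_{a_j(t)}\big\|_F^2. \tag{12}$$

**Step 3: separate the column from the metric.** Use the identity
$$A_t^{-1}=\int_0^\infty e^{-v\beta_t/2}\,e^{-vA/2}\,dv,$$
and define
$$\widetilde C_a=\int_0^\infty e^{-vA/2}C_a\,e^{-vA/2}\,dv\succeq0 .$$
Cauchy–Schwarz in $v$ shows, for all classes $a,b$, that
$$E_t\big\|C_a^{1/2}A_t^{-1}\Pi_b\big\|_F^2\le\frac{E_t}{\beta_t}\operatorname{tr}(\widetilde C_a\Pi_b)\le\mu\operatorname{tr}(\widetilde C_a\Pi_b). \tag{13}$$
Because $A$ commutes with $C$,
$$\sum_i\sum_{a\in\mathcal A_i}\widetilde C_a=CA^{-1}\preceq\lambda I. \tag{14}$$

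**Step 4: count.** A pair $(a,b)\in\mathcal A_i\times\mathcal A_j$ occurs for at most $\nu_{ij}$ indices $t$, and $R_i\nu_{ij}\le K/R_j$. All the traces are nonnegative, so (12)–(14) give
$$J\le\mu K\sum_{j=2}^k\frac1{R_j}\sum_{b\in\mathcal A_j}\ \sum_{i<j}\sum_{a\in\mathcal A_i}\operatorname{tr}(\widetilde C_a\Pi_b)\le\mu K\lambda\sum_{j=2}^k\frac1{R_j}\sum_{b\in\mathcal A_j}r_b=(k-1)K\lambda\mu .$$
This proves (8). ∎

## Appendix C: Proofs of Propositions 1 and 2

### C.1 Proposition 1

Put
$$h=\left\lceil\frac{m}{\varepsilon\nu rsP}\right\rceil,\qquad d=\left\lceil\frac h\varepsilon\right\rceil\le\frac{2h}{\varepsilon}.$$
Since $n\le2\nu Pp$, the hypotheses give $rsh\le cp(2/\varepsilon+1)$ and $Dh/P\le c(1/\varepsilon+1)$. For $c$ small in terms of $\varepsilon$, it follows that
$$rsh+d\le p/2,\qquad Dd/P\le\varepsilon. \tag{15}$$

**The series.** First take $g=\nu=1$. For $1\le i\le r$, $0\le j<s$ and $0\le q<h$, the numbers
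$$u=(is-j)h+q$$
run once through $h,\dots,(rs+1)h-1$. Set $y_t=1$ at the times
$$t=up+ish+\alpha=u(p+1)+jh+(\alpha-q),\qquad0\le\alpha<d,$$
and $y_t=0$ elsewhere. By (15), each pulse lies inside the $P$-cycle numbered $u$, and cycle $u$ is complete for both periods.

**Both periods fit.** By the first expression for $t$, a nonzero column of $\mathbf M_P$ depends only on $i$. So $\rho_r(P)=1$.

Now keep only the ones with $0\le\alpha-q\le d-h$. This removes $h-1$ of the $d$ ones in each pulse. By the second expression for $t$, a nonzero $Q$-cycle of the resulting series depends only on $j$. That series therefore has rank at most $s$ at period $Q$, and
$$\rho_s(Q)\ge1-\frac{h-1}d\ge1-\varepsilon.$$

For general $\nu$ and $g$, repeat the pattern $\nu$ times with period $p(p+1)$, then multiply all time indices by $g$. Both conclusions are unchanged, and $\|y\|^2=\nu rshd$.

**The baseline fails.** The index $i$ is nondecreasing in $u$, so pulses start at least $P$ apart. By (15), this also holds between repetitions. Each window therefore contains at most $d$ ones. The $0/1$ matrix $H$ has row sums $\|y\|^2$ and column sums at most $d$, so $\sigma_1(H)^2\le d\|y\|^2$. By (4) and (15),
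$$\tau\le\frac{Dd}{P}+\frac{m}{P\nu rsh}\le2\varepsilon.\qquad∎$$

### C.2 Proposition 2

For large $\ell$, choose distinct primes $P_1,\dots,P_k\in[\ell,2\ell]$, and let $n=(P_1\cdots P_k)^2$. Take $D=\lceil\sqrt\ell\,\rceil$ and $m=\lceil32N/\sqrt\ell\,\rceil$, so that (3) holds. On $[0,n)$ define
$$f_i(t)=\sqrt{P_i}\;\mathbf 1[P_i\mid t],\qquad y=\sum_i\sqrt{\alpha_i}\,f_i .$$
Then $\|f_i\|^2=n$, and $\langle f_i,f_j\rangle=n/\sqrt{P_iP_j}$ for $i\ne j$. Hence $n\le\|y\|^2\le n(1+k/\ell)$. Since $f_i$ has rank 1 at period $P_i$,
$$\rho_1(P_i)\ge\frac{\langle y,f_i\rangle^2}{n\|y\|^2}\ge\frac{\alpha_i}{1+k/\ell}. \tag{16}$$

The rows of the window matrix of $f_i$ have disjoint supports and squared norm $n$. The triangle inequality then gives $\sigma_1(H)^2\le kn$. Each window contains at most one multiple of each $P_i$, so $\|w_t\|^2\le2k\ell$. By (4),
$$\tau\le\frac{kD}{\ell}+\frac{2km}{n}\longrightarrow0\qquad(\ell\to\infty).$$
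Theorem 1 now gives $\limsup\sum_i\rho_1(P_i)\le1$. Together with (16), this forces $\rho_1(P_i)\to\alpha_i$ for every $i$. ∎
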